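\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\err}{\operatorname{err}}
\newcommand{\gM}{\nabla_{\!M}}

\title{The Limits of Implicit Gradient Regularization\\ Along ReLU Kinks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a smooth loss, gradient descent with learning rate $h$ follows the gradient flow of a regularized loss to within $O(h^2)$ over a fixed time. We determine how much of this \emph{implicit gradient regularization} survives when the iterates slide along a kink of a ReLU network. We calculate the first-order modified equation of the sliding motion, and find a new force that is in general not a gradient. For kinks of distinct first-layer units, in networks of any depth, no modified loss of bounded curvature improves on the order $h$ error of plain gradient flow, unless the fraction of steps on which each of these units fires is constant. For a single kink in any layer, under two nondegeneracy conditions, our modified equation has error $h^{3/2}$, up to a logarithm, for most initial offsets from the kink, and no differential equation on the kink has a higher order. Its worst-case error is optimal up to a constant factor and is comparable to $h^2$ times a lattice point discrepancy. For an explicit loss with two parameters and one ReLU, a worst-case bound $O(h^{3/2-\varepsilon})$ for every $\varepsilon>0$ would solve the Gauss circle problem.
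\end{abstract}

\section{Introduction}

Gradient descent takes finite steps, and the size of these steps influences where it goes. Barrett and Dherin \cite{BD} gave this influence a simple form. For a smooth loss $E$, the iterates
\[
\theta_{n+1}=\theta_n-h\nabla E(\theta_n)
\]
follow the gradient flow of $E+\frac h4|\nabla E|^2$ with an error of $O(h^3)$ per step. Over a fixed time the error is $O(h^2)$, against $O(h)$ for the gradient flow of $E$. They called the extra term \emph{Implicit Gradient Regularization} (IGR), and they proposed the higher-order corrections as a subject for further work.

Their theorem needs a smooth loss, but the deep networks in their experiments use ReLU activations. A ReLU loss has a kink wherever a pre-activation vanishes on a training example. If the gradients on the two sides of a kink both push the iterates toward it, gradient descent bounces across the kink while sliding along it. This can last for the whole of training, even with one neuron and two data points. We ask how far backward error analysis can go in this regime. We always measure errors \emph{along} the kink, so none of our lower bounds comes merely from the width of the bouncing.

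We begin by calculating the modified equation of the sliding motion. It contains the time average of the IGR penalty, together with a force that has no smooth counterpart. For one nondegenerate kink we then show that the expansion ends there. The remaining error typically has order $h^{3/2}$, up to a logarithm, and no further correction on the kink can remove it (Theorems \ref{thm:worst} and \ref{thm:typical}). Next, we show that for kinks of distinct first-layer units the new force is a gradient only if it vanishes. When it does not vanish, every modified loss of bounded curvature has error of order at least $h$ (Theorem \ref{thm:noloss}). Finally, we study two small models. One is a ReLU neuron that contains the two-parameter model of \cite{BD}. In the other, the error is governed by the lattice points in a disc of radius $1/h$.

\section{The modified equation induced by a kink}\label{sec:eq}

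Let $\sigma(x)=\max(x,0)$, with the usual convention $\sigma'(0)=0$. On an open subset of $\R^m$, consider a loss
\begin{equation}\label{eq:loss}
E=E_0+\sigma(\phi),
\end{equation}
where $E_0$ and $\phi$ are $C^\infty$ and $\nu=\nabla\phi$ does not vanish. The \emph{kink} is the hypersurface $M=\{\phi=0\}$. We write $P$ for the orthogonal projection onto its tangent space and $\gM$ for the gradient along it. On $M$, we define
\[
g=\gM E,\qquad G=|\nu|^2,\qquad p=-\frac{\langle\nabla E_0,\nu\rangle}{G},\qquad v=p(1-p),\qquad \gamma=P\,\nabla^2\phi\,g .
\]
The two one-sided gradients of $E$ are $g+(s-p)\nu$, with $s\in\{0,1\}$. The kink therefore attracts from both sides when $0<p<1$. The loss of a ReLU network has the form (\ref{eq:loss}) near any attracting kink at which just one pre-activation vanishes, with nonzero gradient: we take $\phi$ to be the difference of the two smooth pieces.

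To stay near $M$, the iterates must spend a fraction $p$ of their steps on the side $\phi>0$. We call $p$ the \emph{duty cycle}. The corresponding average of the IGR penalty $|\nabla E|^2$ is
\[
R=|g|^2+vG .
\]

\noindent{\bf Definition.} \emph{The sliding modified equation is the following equation on $M$:}
\begin{equation}\label{eq:mod}
\dot y=-\gM\Big(E+\frac h4R\Big)-\frac h4\,G\,\gM v-h(1-2p)\,\gamma .
\end{equation}

The first term is IGR with the averaged penalty. The second pushes the duty cycle away from $1/2$. The third comes from the curvature of $M$, and it vanishes when $M$ is a hyperplane.

To compare (\ref{eq:mod}) with gradient descent, fix $y_0\in M$ and $T>0$. Let $\bar y$ solve $\dot y=-g$ from $y_0$. \emph{We assume throughout that $\bar y$ exists on $[0,T]$ and that $0<p<1$ along it.} Let $\tilde y$ solve (\ref{eq:mod}) from $y_0$, and put $t_n=nh$ and $N=\lfloor T/h\rfloor$. We start gradient descent in the band in which it bounces:
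\[
\theta_0=y_0+hu_0\,\nu(y_0),\qquad u_0\in\big(p(y_0)-1,\ p(y_0)\big].
\]
We call $u_0$ the \emph{phase}, and we measure sets of phases by Lebesgue measure. Let $y_n$ be the point of $M$ nearest to $\theta_n$.

A \emph{forecast} is any sequence $z=(z_n)$ that does not depend on the phase. It may depend on $E$, $y_0$ and $h$ in any way. Its error is
\[
\err(z)=\max_{n\le N}|y_n-z_n| ,
\]
which is a function of $u_0$. Every differential equation on $M$, started at $y_0$ and sampled at the times $t_n$, gives a forecast, however many correction terms it has.

Below, $h$ is always sufficiently small. Constants $c,C>0$, and those implied by $O(\cdot)$, do not depend on $h$, $n$, $u_0$ or the forecast.

\section{Backward error analysis along a kink}\label{sec:bea}

The error of (\ref{eq:mod}) is governed by the sawtooth function and by one tangent vector field:
\[
\psi(x)=x-\lceil x\rceil+\tfrac12,\qquad w=G\,\gM p+2\gamma .
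\]
Let $F_0(t)=\int_0^tp(\bar y(t'))\,dt'$. Let $F_1$ be the smooth function given in (\ref{eq:F1}) below, which is independent of $h$ and $u_0$. We set
\begin{equation}\label{eq:D}
\Phi_n=\frac{F_0(t_n)}h+F_1(t_n),\qquad
S(x)=\max_{n\le N}\Big|\sum_{0\le l<n}\psi(x+\Phi_l)\Big|,\qquad
D(h)=1+\sup_xS(x).
\end{equation}
These sawtooth sums are the error terms that arise in counting integer points under the curve $n\mapsto x+\Phi_n$. Thus $D(h)$ is a lattice point discrepancy.

\begin{theorem}\label{thm:worst}
For every phase, $\err(\tilde y)\le Ch^2D(h)$. If $w$ does not vanish on $\bar y([0,T])$, then every forecast $z$ satisfies
\[
\sup_{u_0}\err(z)\ \ge\ c\,h^2D(h)-h^2 .
\]
\end{theorem}

\begin{theorem}\label{thm:typical}
Suppose that neither $\frac d{dt}p(\bar y(t))$ nor $w(\bar y(t))$ vanishes anywhere on $[0,T]$. Then $\err(\tilde y)\le Ch^{4/3}$ for every phase. Moreover, for each $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon,h_\varepsilon>0$ such that, for $h<h_\varepsilon$:
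\begin{enumerate}
\item[(a)] $\err(\tilde y)\le C_\varepsilon h^{3/2}\log(1/h)$ outside a set of phases of measure at most $\varepsilon$;
\item[(b)] every forecast has $\err(z)\ge c_\varepsilon h^{3/2}$ outside a set of phases of measure at most $\varepsilon$.
\end{enumerate}
\end{theorem}

When $M$ is a hyperplane, the condition on $w$ follows from the condition on $p$. Under these conditions, (b) absorbs the term $-h^2$ in Theorem \ref{thm:worst}. The worst-case error of (\ref{eq:mod}) is then optimal among all forecasts, up to a constant factor.

The proofs follow the displacement normal to $M$, which is close to a rotation of the circle. The difficulty is feedback. This rotation perturbs $y_n$, which changes the rotation angle $p(y_n)$, and the resulting effect is as large as the original one. Our first lemma shows that all of the feedback passes through one scalar sequence.

Write $\theta_n=y_n+hu_n\nu(y_n)$, $s_n=\mathbf 1[u_n>0]$ and $\psi_n=\psi(u_n)$. Let $\Psi$ be the time-$h$ map of (\ref{eq:mod}).

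\begin{lemma}\label{lem:sum}
For $n\le N$ we have $|u_n|<1$ and $y_n=\bar y(t_n)+O(h)$. There are smooth functions $\alpha,\beta$ on $M$ such that
\begin{align}
y_n-y_0&=\sum_{l<n}\big(\Psi(y_l)-y_l\big)+h^2\sum_{l<n}w(\bar y(t_l))\,\psi_l+O(h^2),\label{eq:A}\\
u_n-u_0+\sum_{l<n}s_l&=\sum_{l<n}(p+h\alpha)(y_l)+h\sum_{l<n}\beta(\bar y(t_l))\,\psi_l+O(h).\label{eq:B}
\end{align}
\end{lemma}

\begin{proof}
\emph{One step.} Use the coordinates $\theta=y+\tau\nu(y)$ near $M$, in which $\phi$ has the sign of $\tau$. For fixed $s$, the map $\theta\mapsto\theta-h(\nabla E_0+s\nabla\phi)(\theta)$ is smooth in $(h,y,\tau)$ and is the identity at $h=0$. The increments of $y$ and $\tau$ are therefore $h$ times smooth functions of $(h,y,\tau)$. At $h=\tau=0$ these functions equal $-g$ and $p-s$. With $\tau=hu$, $|u|<1$ and $d=s-p$, we obtain
\begin{equation}\label{eq:step}
y^+=y-hg+O(h^2),\qquad u^+=u-d+h\big(A_s(y)+B_s(y)u\big)+O(h^2),
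\end{equation}
for some smooth $A_s,B_s$.

When $|u|<1$ we have $s=\lceil u\rceil$, so $u-d\in(p-1,p]$. Since $p$ is bounded away from $0$ and $1$ near $\bar y([0,T])$, it follows that $|u^+|<1$. Induction and Gronwall's inequality give the first two claims. We also have the exact identity
\begin{equation}\label{eq:exact}
u-p+\tfrac12=\psi(u)+d .
\end{equation}

To find the next term of $y^+$, apply $P=P(y)$ to
\[
y^++hu^+\nu(y^+)=y+hu\nu-h(g+d\nu)-h^2u(\nabla^2E_0+s\nabla^2\phi)\nu+O(h^3).
\]
Here $P\nu(y^+)=-h\gamma+O(h^2)$ and $P\nabla^2\phi\,\nu=\frac12\gM G$. Differentiating $pG=-\langle\nabla E_0,\nu\rangle$ along $M$, and using $\nabla E_0=g-p\nu$, gives
\[
P\nabla^2E_0\,\nu=-G\,\gM p-\tfrac p2\gM G-\gamma .
\]
Hence
\begin{equation}\label{eq:tangent}
P(y^+-y)=-hg+h^2\big(uw-d\gamma-\tfrac12ud\,\gM G\big)+O(h^3).
\end{equation}
Since $\gM v=(1-2p)\gM p$, the right side of (\ref{eq:mod}) equals
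\[
-g-h\big(\tfrac14\gM|g|^2+\tfrac14v\,\gM G+(\tfrac12-p)w\big).
\]
Its solutions satisfy $P\ddot y=\frac12\gM|g|^2+O(h)$, so
\[
P(\Psi(y)-y)=-hg+h^2\big((p-\tfrac12)w-\tfrac14v\,\gM G\big)+O(h^3).
\]
Both $y^+$ and $\Psi(y)$ lie on $M$ within $O(h)$ of $y$. The normal part of their difference is thus $O(h)$ times its length. Putting $r=ud-v/2$ and using (\ref{eq:exact}), we find
\begin{equation}\label{eq:defect}
y^+=\Psi(y)+h^2\big(\psi(u)\,w+d\,(w-\gamma)-\tfrac12r\,\gM G\big)+O(h^3).
\end{equation}

\emph{Summation.} The terms in $d$ and $r$ telescope. Indeed, $d^2=v+(1-2p)d$ for both values of $s$, so (\ref{eq:step}) gives
\[
d=u-u^++O(h),\qquad 2r=u^2-(u^+)^2+(1-2p)d+O(h).
\]
There are $O(1/h)$ steps, and each moves $y$ by $O(h)$. Summation by parts therefore shows that $\sum_{l<n}f(y_l)d_l$ is $O(1)$ for every smooth $f$, and then that $\sum_{l<n}f(y_l)r_l$ is $O(1)$ as well.

Summing (\ref{eq:defect}) now gives (\ref{eq:A}), because replacing $w(y_l)$ by $w(\bar y(t_l))$ changes the weighted sum by $O(1)$. For (\ref{eq:B}), observe that $A_s+B_su$ is a combination of $1,s,u,su$ with smooth coefficients. By (\ref{eq:exact}) and the identities $s=d+p$ and $su=r+v/2+pu$, it is also such a combination of $1,\psi(u),d,r$. Let $\alpha$ and $\beta$ be the coefficients of $1$ and $\psi(u)$, and sum (\ref{eq:step}) in the same way.
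\end{proof}

Put $U_n=\sum_{l<n}\psi_l$ and $U_n^*=\max_{l\le n}|U_l|$. By partial summation, the weighted sums of $\psi_l$ in (\ref{eq:A}) and (\ref{eq:B}) are $O(U_n^*)$. The map $\Psi-\mathrm{id}$ has Lipschitz constant $O(h)$, so Gronwall's inequality gives
\begin{equation}\label{eq:yU}
|y_n-\tilde y(t_n)|\le Ch^2(1+U_n^*).
\end{equation}
We now define
\begin{equation}\label{eq:F1}
F_1(t)=-\frac{p(\bar y(t))-p(y_0)}2+\int_0^t\Big(\big\langle\gM p(\bar y),\,\partial_h\tilde y|_{h=0}\big\rangle+\alpha(\bar y)\Big)dt' .
\end{equation}
The trapezoidal rule shows that $\sum_{l<n}(p+h\alpha)(\tilde y(t_l))=\Phi_n+O(h)$. Define the phase error by $\xi_n=u_n-u_0+\sum_{l<n}s_l-\Phi_n$. Then (\ref{eq:B}) and (\ref{eq:yU}) give a constant $C_0$ with
\begin{equation}\label{eq:xi}
\psi_n=\psi(u_0+\Phi_n+\xi_n),\qquad |\xi_n|\le C_0h(1+U_n^*).
\end{equation}
Although $\psi$ is discontinuous, $\psi(x)-x$ is non-increasing. Consequently
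\begin{equation}\label{eq:sand}
\psi(x+\eta)-2\eta\ \le\ \psi(x+\xi)\ \le\ \psi(x-\eta)+2\eta\qquad\text{whenever }|\xi|\le\eta .
\end{equation}
This inequality lets us control the feedback.

\begin{lemma}\label{lem:boot}
There is an integer $J$, independent of $h$, with the following property. Let $\Lambda\ge1$ and $\eta_j=2C_0h8^j\Lambda$. If $S(u_0\pm\eta_j)\le\Lambda$ for $j=1,\dots,J$ and both signs, then $U_N^*\le8^J\Lambda$.
\end{lemma}

\begin{proof}
Choose $0=n_0<\dots<n_J=N$ with $n_j-n_{j-1}\le1/(8C_0h)$. We show by induction on $n$ that $U_n^*\le8^j\Lambda$ whenever $n_{j-1}<n\le n_j$. The inductive hypothesis and (\ref{eq:xi}) give $|\xi_l|\le\eta_j$ for $l<n$. Summing (\ref{eq:sand}) over $n_{j-1}\le l<n$, we obtain
\[
|U_n|\le|U_{n_{j-1}}|+2\Lambda+\frac{2\eta_j}{8C_0h}\le\big(8^{j-1}+2+\tfrac128^j\big)\Lambda\le8^j\Lambda.\qedhere
\]
\end{proof}

In the other direction, an accurate forecast determines the sums $U_n$.

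\begin{lemma}\label{lem:observe}
Suppose that $w$ does not vanish on $\bar y([0,T])$. Let two phases both have $\err(z)\le\delta$, and put $\Delta=1+\delta/h^2$. Then their trajectories satisfy $|U_n-U_n'|\le C\Delta$ and $|\xi_n-\xi_n'|\le Ch\Delta$ for all $n\le N$.
\end{lemma}

\begin{proof}
We have $|y_n-y_n'|\le2\delta$. Let $w_l=w(\bar y(t_l))$ and $W_n=\sum_{l<n}w_l(\psi_l-\psi_l')$. Subtracting the two copies of (\ref{eq:A}) gives $|W_n|\le C\Delta$. Now
\[
U_n-U_n'=\sum_{l<n}\big\langle w_l/|w_l|^2,\ W_{l+1}-W_l\big\rangle,
\]
and the sequence $w_l/|w_l|^2$ is bounded and has total variation $O(1)$. Partial summation gives the first claim. Subtracting the two copies of (\ref{eq:B}) then gives $|\xi_n-\xi_n'|\le CN\delta+Ch\Delta\le Ch\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:worst}]
Lemma \ref{lem:boot} with $\Lambda=D(h)$ gives $U_N^*\le CD(h)$. The upper bound follows from (\ref{eq:yU}).

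For the lower bound, let $\delta=\sup_{u_0}\err(z)$ and $\Delta=1+\delta/h^2$. By Lemma \ref{lem:observe}, every $\xi_l$ is within $\eta=Ch\Delta$ of its value $\xi_l^0$ at phase $0$. Apply (\ref{eq:sand}) with $x=u_0+\Phi_l+\xi_l^0$ and integrate over $u_0$. The phases fill one period of $\psi$, which has mean zero, so
\[
\Big|\int U_n\,du_0\Big|\le2N\eta\le C\Delta .
\]
Lemma \ref{lem:observe} now gives $U_N^*\le C\Delta$ for every phase. By (\ref{eq:xi}), $|\xi_l|\le\eta'=Ch\Delta$ for every phase.

Given $x\in\R$, choose the phase $u_0\equiv x-\eta'$ modulo $1$. The left inequality in (\ref{eq:sand}) gives
\[
\sum_{l<n}\psi(x+\Phi_l)\le U_n+2N\eta'\le C\Delta .
\]
The phase $u_0\equiv x+\eta'$ and the right inequality bound the same sum below by $-C\Delta$. Thus $D(h)\le C(1+\delta/h^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:typical}]
Since $F_0''$ does not vanish, Lemma \ref{lem:lattice} in the appendix gives
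\[
D(h)\le Ch^{-2/3},\qquad \int_0^1S(x)^2\,dx\le Ch^{-1}\log^2(1/h).
\]
The first bound yields $\err(\tilde y)\le Ch^{4/3}$. With Lemma \ref{lem:boot} and (\ref{eq:xi}), it also yields $|\xi_n|\le Ch^{1/3}$.

For (a), take $\Lambda=Kh^{-1/2}\log(1/h)$. By Chebyshev's inequality, the $2J$ conditions of Lemma \ref{lem:boot} hold outside a set of phases of measure $C/K^2$. Choose $K$ large and apply (\ref{eq:yU}).

For (b), we look at a short window in which the duty cycle is nearly rational. Fix $t_*\in(0,T)$ at which $p(\bar y(t_*))=j/q$ is a fraction in lowest terms. For $\lambda\in(0,1)$, put
\[
n_*=\lfloor t_*/h\rfloor,\qquad L=q\lceil\lambda h^{-1/2}/q\rceil,\qquad x=u_0+\Phi_{n_*}.
\]
In the rest of the proof, $h$ is small in terms of $\lambda$, and constants do not depend on $\lambda$. For $0\le l<L$, Taylor's theorem gives $\Phi_{n_*+l}=\Phi_{n_*}+lj/q+O(hL^2)$. Therefore $u_0+\Phi_{n_*+l}+\xi_{n_*+l}$ is within $\eta=C\lambda^2$ of $x+lj/q$. We combine (\ref{eq:sand}) with the identity
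\begin{equation}\label{eq:mult}
\sum_{i=0}^{q-1}\psi(x+i/q)=\psi(qx).
\end{equation}
If $qx$ is at distance more than $q\eta$ from $\mathbb Z$, then $\psi(qx\pm q\eta)=\psi(qx)\pm q\eta$, and so
\[
\Big|U_{n_*+L}-U_{n_*}-\frac Lq\,\psi(qx)\Big|\le L\eta .
\]
This excludes a set of phases of measure at most $2q\eta$. If two of the remaining phases have $\err(z)\le\lambda^3h^{3/2}$, Lemma \ref{lem:observe} gives
\[
|\psi(qx)-\psi(qx')|\le2q\eta+\frac{Cq(1+\lambda^3h^{-1/2})}L\le C\lambda^2 .
\]
As the phase varies, $\psi(qx)$ is uniformly distributed on an interval of length $1$. Hence the phases with $\err(z)\le\lambda^3h^{3/2}$ have measure at most $C\lambda^2$. Choose $\lambda$ so that this is at most $\varepsilon$.
\end{proof}

\begin{remark}
One might instead apply the formula of \cite{BD} on each side of $M$, and slide with the convex combination of the two modified fields that is tangent to $M$. Its weights are $p+O(h)$ and $1-p+O(h)$. The resulting velocity is $-g-\frac h4(\gM|g|^2+v\,\gM G)+O(h^2)$. This misses the term $h(p-\frac12)w$ of (\ref{eq:mod}), so it is wrong at the order of IGR itself wherever that term is nonzero.
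\end{remark}

\section{No modified loss along first-layer kinks}\label{sec:noloss}

We now ask whether the sliding motion is a gradient flow to first order. Consider a fully connected ReLU network of any depth, with a finite training set and a smooth loss on its outputs. We treat biases as incoming weights. Suppose that exactly $k\ge1$ pre-activations vanish at $\theta_*$, and that they belong to $k$ distinct first-layer units, evaluated on nonzero inputs. Their common zero set is a linear subspace $M$. Their normalized gradients $e_1,\dots,e_k$ are orthonormal, because they involve different weights.

Assume that at $\theta_*$ the left derivative of $E$ along each $e_j$ is negative and the right derivative is positive. At nearby points of $M$, write these derivatives as $-p_j\sqrt{G_j}$ and $(1-p_j)\sqrt{G_j}$, with $0<p_j<1$. Put $v_j=p_j(1-p_j)$ and $R=|g|^2+\sum_jv_jG_j$. The analogue of (\ref{eq:mod}) is
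\begin{equation}\label{eq:multi}
\dot y=-H(y),\qquad H=\gM\Big(E+\frac h4R\Big)+\frac h4\sum_{j=1}^kG_j\,\gM v_j .
\end{equation}
If all the $p_j$ are constant, this is the gradient flow of the averaged IGR loss. Fix an open ball $B\subset M$ about $\theta_*$ and a time $T>0$, so small that the flow $\bar y$ from the closure of $B$ stays in the region just described. We start gradient descent at $\theta_0=y_0\in B$.

\begin{theorem}\label{thm:noloss}
In this setting, the following hold.
\begin{enumerate}
\item[(a)] Uniformly in $y_0\in B$, we have $\err(\bar y)=O(h)$. For almost every $y_0\in B$, the solution $\tilde y$ of (\ref{eq:multi}) has $\err(\tilde y)=o(h)$.
\item[(b)] Suppose that some $p_j$ is not constant on $B$. For every $K$ there are $c,h_0>0$ with the following property. If $h<h_0$ and $V:M\to\R$ has a $K$-Lipschitz gradient, then the solutions of $\dot z=-\gM V(z)$, $z(0)=y_0$, satisfy
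\[
\sup_{y_0\in B}\err(z)\ge c\,h .
\]
The modified loss $V$ may depend on $h$ arbitrarily.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $\theta=y+\sum_j\tau_je_j$, and put $s_j=\mathbf 1[\tau_j>0]$ and $d_j=s_j-p_j$. On each closed orthant, $E$ agrees with a smooth function whose Taylor expansion in $\tau$ begins with $E(y)+\sum_j\sqrt{G_j}\,d_j\tau_j$. With $\tau_j=h\sqrt{G_j}\,u_j$ and $w_j=G_j\gM p_j$, one step is therefore
\[
u_j^+=u_j-d_j+O(h),\qquad
y^+=y-hg+h^2\sum_j\big(u_jw_j-\tfrac12u_jd_j\gM G_j\big)+O(h^3).
\]
This is (\ref{eq:tangent}) with $\gamma=0$, summed over $j$. The proof of Lemma \ref{lem:sum}, applied to each $j$, gives $|u_{j,n}|<1$, the bound $\err(\bar y)=O(h)$, and the analogue of (\ref{eq:A}). Gronwall's inequality then yields
\begin{equation}\label{eq:multierr}
\err(\tilde y)\le Ch^2\Big(1+\sum_j\max_{n\le N}\Big|\sum_{l<n}w_j(\bar y(t_l))\,\psi(u_{j,l})\Big|\Big)\le Ch .
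\end{equation}

For an integer $L$, let $\omega_L(p)=\sup_x|L^{-1}\sum_{l<L}\psi(x+lp)|$. This function is at most $1/2$, and it is continuous by (\ref{eq:sand}). For irrational $p$ it tends to $0$ as $L\to\infty$, by Weyl's equidistribution theorem. Cut the sums in (\ref{eq:multierr}) into blocks of length $L$. On a block that starts at $n$,
\[
u_{j,n+l}\equiv u_{j,n}+l\,p_j(\bar y(t_n))+O(hL^2)\pmod 1 .
\]
By (\ref{eq:sand}), the average of $\psi$ over this block has absolute value at most $\omega_L(p_j(\bar y(t_n)))+O(hL^2)$. Letting $h\to0$ with $L$ fixed, we get
\[
\limsup_{h\to0}\frac{\err(\tilde y)}h\le C\sum_j\int_0^T|\gM p_j(\bar y)|\ \omega_L(p_j(\bar y))\,dt ,
\]
with $C$ independent of $L$. The set $\{p_j\in\mathbb Q,\ \gM p_j\ne0\}$ is a countable union of hypersurfaces of $M$, so it is null. The flow maps are diffeomorphisms onto their images. By Fubini's theorem, almost every trajectory $\bar y$ spends zero time in this set. For such a trajectory the integrals tend to $0$ as $L\to\infty$.

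(b) We first show that the extra force has nonzero curl. Since $p_j$ is not constant, there is a point $y_*\in B$ where $\gM p_j\neq0$ and $p_j\ne1/2$. At this point $dv_j\ne0$.

Divide the incoming weights of unit $j$ by $\lambda>0$, and multiply its outgoing weights by $\lambda$. This preserves $E$ and $M$. It multiplies both one-sided derivatives along $e_j$ by $\lambda$, and it leaves those along the other $e_i$ unchanged. Its generator $X$ therefore satisfies $XG_j=2G_j$, $XG_i=0$ for $i\ne j$, and $Xv_i=0$ for all $i$. Contracting with $X$ gives
\[
\iota_X\,d\Big(\sum_iG_i\,dv_i\Big)=2G_j\,dv_j\ne0\qquad\text{at }y_* .
\]
Hence, in suitable orthonormal coordinates on $M$, the $(1,2)$ component of the curl of $\sum_iG_i\gM v_i$ is nonzero near $y_*$. Take a bump function $\chi\ge0$ supported there, and set $Z=(\partial_2\chi,-\partial_1\chi,0,\dots,0)$. This field is divergence free, so every gradient integrates to zero against it. Integration by parts gives a constant $c_1>0$ such that, for every $V$,
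\begin{equation}\label{eq:I}
I:=\int_M\langle H-\gM V,\,Z\rangle\quad\text{satisfies}\quad|I|=c_1h .
\end{equation}

Next we bound $I$ in terms of $\delta=\sup_B\err(z)$. We may assume that $\delta\le h$, and constants may now depend on $K$. Choose $T'\in(0,T)$ so that the image of $B$ under the time-$t$ map of (\ref{eq:multi}) contains the support of $Z$, for all $t\le T'$ and all small $h$. Let $\Gamma(y_0)=\max_{t\le T'}|z(t)-\tilde y(t)|$.

During one step, $\gM V(z)$ changes by at most $e^{Kh}-1$ times its initial norm. Since $|z(t_{n+1})-z(t_n)|\le Ch$, it follows that $|\dot z|\le C$. Thus $z-\tilde y$ has a $C$-Lipschitz derivative, and it is within $Ch^2$ of its linear interpolant on the grid. By (a), (\ref{eq:multierr}) and dominated convergence,
\begin{equation}\label{eq:Gamma}
\int_B\Gamma\le\int_B\big(\delta+\err(\tilde y)+Ch^2\big)\le C\delta+o(h),
\end{equation}
where the $o(h)$ term does not depend on $V$. Define
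\[
Y(t,y_0)=\int_0^t(H-\gM V)(\tilde y)\,dt'=z(t)-\tilde y(t)+\int_0^t\big(\gM V(z)-\gM V(\tilde y)\big)\,dt' .
\]
Then $|Y|\le(1+KT)\Gamma$ for $t\le T'$. Let $\mathcal J(t,y_0)$ be the Jacobian determinant of $y_0\mapsto\tilde y(t)$, and let $\zeta$ be a smooth function supported in $(0,T')$ with integral $1$. We change variables in (\ref{eq:I}) for each $t$, average against $\zeta$, and integrate by parts in $t$:
\[
I=\int_B\int_0^{T'}\big\langle\partial_tY,\ \zeta\mathcal J Z(\tilde y)\big\rangle\,dt\,dy_0
=-\int_B\int_0^{T'}\big\langle Y,\ \partial_t\big(\zeta\mathcal J Z(\tilde y)\big)\big\rangle\,dt\,dy_0 .
\]
The last derivative is bounded independently of $h$ and $V$. With (\ref{eq:Gamma}), this gives $c_1h\le C\delta+o(h)$, which proves (b).
\end{proof}

\section{Two small models}

\textbf{One neuron.} Train $f(x)=a\,\sigma(bx+\tau)$ on the data points $(0,-1)$ and $(1,1)$, with loss
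\[
E(a,b,\tau)=\tfrac12\big(a\sigma(\tau)+1\big)^2+\tfrac12\big(a\sigma(b+\tau)-1\big)^2 .
\]
Consider the kink $\tau=0$ in the region $a,b>0$, $ab<1$. There $E=\frac12+\frac12(1-ab)^2$, which is the two-parameter model of \cite{BD} up to a constant. We have $\phi=a\tau+\frac12a^2\tau^2$, and so
\[
G=a^2,\qquad p=1-ab,\qquad w=-a^2(b,a),\qquad \tfrac d{dt}p(\bar y)=-(a^2+b^2)\,p .
\]
The kink attracts throughout this region, and the gradient flow never leaves the region. Theorems \ref{thm:worst} and \ref{thm:typical} therefore apply from every point of the region and for every $T$, and Theorem \ref{thm:noloss}(b) applies near every point. The modified equation is
\[
(\dot a,\dot b)=-\nabla\Big(\frac{p^2}2+\frac h4\big((a^2+b^2)p^2+a^2p(1-p)\big)\Big)+\frac h4\,a^2(2ab-1)\,(b,a).
\]
Its last term has curl $\frac h2a^2(2ab-1)$. In the smooth two-parameter model, a modified loss has error $O(h^2)$, and modified equations reach every order. This neuron has the same gradient flow, but its best exponents are $1$ for modified losses of bounded curvature and, for typical phases, $3/2$ for modified equations.

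\medskip
\noindent\textbf{The circle problem.} For the worst phase, Theorem \ref{thm:typical} leaves the exponent between $4/3$ and $3/2$. Our second model shows what lies in this gap. Let
\[
Q(\rho)=\#\{(i,j)\in\mathbb Z^2:\ i^2+j^2\le\rho^2\}-\pi\rho^2 .
\]
The Gauss circle problem asks whether $Q(\rho)=O(\rho^{1/2+\varepsilon})$ for every $\varepsilon>0$; see \cite{CGZZ} for recent work. Hardy proved that $Q(\rho)$ is not $O(\rho^{1/2})$ \cite{Hardy}.

\begin{proposition}\label{prop:circle}
Take $y_0=0$ and $T=1/\sqrt2$. Near $[0,T]\times\{0\}\subset\R^2$, let
\[
E(y,\tau)=-y-p(y)\,\tau+\tfrac12\kappa(y)\,\tau^2+\sigma(\tau),
\]
where
\[
p(y)=\frac15\Big(2-\frac y{\sqrt{1-y^2}}\Big),\qquad v=p(1-p),\qquad \kappa=\frac{p'\,(1+v-v(0))}{1-2p}.
\]
Then, for small $h$, every forecast satisfies
\[
\sup_{u_0}\err(z)\ge c\,h^2\,|Q(1/h)| .
\]
In particular, no family of forecasts has worst-case error $O(h^{3/2})$ as $h\to0$. A family with worst-case error $O(h^{3/2-\varepsilon})$ would give $Q(\rho)=O(\rho^{1/2+\varepsilon})$.
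\end{proposition}

\begin{proof}
Here $G=1$, $\bar y(t)=t$, and the duty cycle is $p$. On $[0,T]$ we have $p\in[\frac15,\frac25]$ and $w=p'<0$, so Theorems \ref{thm:worst} and \ref{thm:typical} apply.

Equation (\ref{eq:mod}) reads $\dot y=1-\frac h2v'(y)$, which gives $\partial_h\tilde y|_{h=0}=-\frac12(v(t)-v(0))$. The normal update is exactly $u^+=u-d-h\kappa u$, so $\alpha=\kappa(\frac12-p)$ by (\ref{eq:exact}). Our choice of $\kappa$ therefore makes $F_1=0$ in (\ref{eq:F1}). With $\rho=1/h$, we obtain
\[
5\Phi_l=2l-\rho+\sqrt{\rho^2-l^2}.
\]
Identity (\ref{eq:mult}) with $q=5$ now shows that $\big|\sum_{l<N}\psi(x+\sqrt{\rho^2-l^2})\big|\le5D(h)$ for every $x$. As $x\downarrow0$, the summand tends to $\{\sqrt{\rho^2-l^2}\}-\frac12$, where braces denote the fractional part.

Since $N=\lfloor\rho/\sqrt2\rfloor$, the number of lattice points in the disc is $1+4\lfloor\rho\rfloor+8\sum_{l=1}^N\lfloor\sqrt{\rho^2-l^2}\rfloor-4N^2$. The trapezoidal rule turns this into the classical formula
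\[
Q(\rho)=-8\sum_{l=1}^N\Big(\big\{\sqrt{\rho^2-l^2}\big\}-\tfrac12\Big)+O(1).
\]
Hence $|Q(1/h)|\le CD(h)$. Apply Theorem \ref{thm:worst}, and absorb its term $-h^2$ by Theorem \ref{thm:typical}(b).
\end{proof}

\section{Related work}

\textbf{Backward error analysis:} The smooth theory is classical \cite{HLW}. The analysis of \cite{BD} has been extended to SGD \cite{Smith}, to momentum \cite{Ghosh,CS} and to all orders in $h$ \cite{Miyagawa,Rosca,CS}. It is known that the corrections of order $h^2$ and higher need not be gradients \cite{Rosca,CS}. These works assume a smooth loss, and for full-batch gradient descent their first correction is a gradient. Along a kink the gradient structure already fails at order $h$, and the expansion stops before order $h^2$. Central flows \cite{Cohen} also average over oscillations, but those are caused by large curvature of a smooth loss.

\textbf{Non-smooth dynamics:} The leading-order sliding motion is Filippov's \cite{Filippov}. Jeffrey, Kafanas and Simpson \cite{JKS} study Euler's method near intersecting discontinuities of general vector fields, where even the leading-order velocity can be erratic. Josz and Lai \cite{JL} show that constant steps can carry the subgradient method away from non-strict local minima, including one of a ReLU network. Josz \cite{Josz} obtains implicit regularizers for normalized gradient descent from Lyapunov functions. Li, Zhou and Yan \cite{LZY} analyze the sensitivity of ReLU training when kinks are crossed transversally. To our knowledge, equation (\ref{eq:mod}) and our lower bounds do not appear in earlier work. The rescaling symmetry in Theorem \ref{thm:noloss} is standard, and it was combined with IGR in \cite{Kunin}.

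\textbf{Quantization and lattice points:} With a prescribed input $p_n$, the recursion $u_{n+1}=u_n+p_n-s_n$ is a first-order sigma-delta modulator. Gray \cite{Gray} found the mean-square exponent $3/2$ for constant inputs. G\"unt\"urk \cite{Gunturk} obtained the exponent $4/3-\varepsilon$ for varying inputs through discrepancy and van der Corput's method, and we borrow this use of exponential sums from him. Averaging lattice point errors over translations goes back to Kendall \cite{Kendall}. In gradient descent the input of the modulator is driven by its own state. Lemmas \ref{lem:sum}--\ref{lem:observe} deal with this feedback and give a comparison in both directions.

\section{Discussion}

Along an attracting kink, gradient descent feels the time average of the IGR penalty, and it also feels a force of the same order that depends on the duty cycle. This sets two limits on extensions of \cite{BD} to ReLU networks. For first-layer kinks with a varying duty cycle, a modified loss of bounded curvature gains no order of accuracy over gradient flow. For one nondegenerate kink, a modified equation typically gains half an order, and equation (\ref{eq:mod}) attains this up to a logarithm.

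Our results concern full-batch gradient descent, a fixed network, and a fixed interval of sliding as $h\to0$. The lower bounds concern models of the motion along the kink, which do not track the phase. We have not treated several non-orthogonal kinks, as arise when one unit is pinned on several correlated examples, or the moments at which sliding ends. It would be interesting to find the modified equation in those cases, and to measure the new force in large networks.

\appendix
\section{Appendix: estimates for the sawtooth sums}

Here we prove the two estimates used in Theorem \ref{thm:typical}. We need three classical results. The first two are in \cite[Chapter 2]{GK}. The third combines the inequalities of Koksma and Erd\H os--Tur\'an \cite[Chapter 2]{KN}. Let $f$ be a smooth real function on an interval $I$.
\begin{enumerate}
\item[(i)] (Kusmin--Landau.) If $f'$ is monotone and stays at distance at least $\mu>0$ from $\mathbb Z$, then $|\sum_{l\in I\cap\mathbb Z}e^{2\pi if(l)}|\le C/\mu$.
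\item[(ii)] (Van der Corput.) If $0<\mu\le|f''|\le A\mu$, then $|\sum_{l\in I\cap\mathbb Z}e^{2\pi if(l)}|\le C_A(|I|\mu^{1/2}+\mu^{-1/2})$.
\item[(iii)] For real numbers $x_1,\dots,x_n$ and any integer $K\ge1$,
\[
\Big|\sum_l\psi(x_l)\Big|\le C\Big(\frac nK+\sum_{k=1}^K\frac1k\Big|\sum_le^{2\pi ikx_l}\Big|\Big).
\]
\end{enumerate}

\begin{lemma}\label{lem:lattice}
If $F_0''$ does not vanish on $[0,T]$, then the quantities in (\ref{eq:D}) satisfy $D(h)\le Ch^{-2/3}$ and $\|S\|_{L^2(0,1)}\le Ch^{-1/2}\log(1/h)$.
\end{lemma}

\begin{proof}
Let $f(x)=F_0(hx)/h+F_1(hx)$, so that $\Phi_l=f(l)$ and $ch\le|f''|\le Ch$ on $[0,N]$. For an interval $I\subset[0,N)$, write $\Sigma_k(I)=\sum_{l\in I\cap\mathbb Z}e^{2\pi ikf(l)}$. By (ii), $|\Sigma_k(I)|\le C(k/h)^{1/2}$. By (iii),
\[
D(h)\le C\big((hK)^{-1}+(K/h)^{1/2}\big).
\]
The choice $K=\lceil h^{-1/3}\rceil$ proves the first bound.

For the second, let $L\le N$ be a power of $2$, and let $\mathcal I_L$ be the family of blocks $[jL,(j+1)L)$ contained in $[0,N)$. We claim that
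\begin{equation}\label{eq:blocks}
\sum_{I\in\mathcal I_L}|\Sigma_k(I)|^2\le C\big(N+L\min(k,N)\big).
\end{equation}
The left side is trivially at most $NL$, so it suffices to bound it by $C(N+Lk)$. Put $\mu=Lkh$.

If $\mu\ge1$, then (ii) bounds each term by $CL^2kh$. There are at most $N/L$ terms, so their sum is at most $CLk$.

If $\mu<1$, we sort the blocks by the integer $j\ge0$ for which the distance from $kf'(I)$ to $\mathbb Z$ lies in $[j\mu,(j+1)\mu)$. The range of $kf'$ has length $O(k)$. For each $j$, the image of such a block therefore meets one of $O(k)$ intervals of length $\mu$. Since $|kf''|\ge ckh$, the preimage of each of these intervals has length $O(L)$. Thus each $j$ accounts for $O(k)$ blocks. For $j=0$, (ii) gives $|\Sigma_k(I)|^2\le C/(kh)$. For $j\ge1$, (i) gives $|\Sigma_k(I)|^2\le C\min(L^2,(j\mu)^{-2})$. The total is at most
\[
Ck\Big(\frac1{kh}+\int_0^\infty\min\big(L^2,(x\mu)^{-2}\big)\,dx\Big)=Ck\Big(\frac1{kh}+\frac{2L}\mu\Big)\le CN .
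\]
This proves (\ref{eq:blocks}).

For $k\neq0$, the $k$-th Fourier coefficient of $\psi$ has modulus $1/(2\pi|k|)$. Parseval's identity and (\ref{eq:blocks}) give
\[
\sum_{I\in\mathcal I_L}\int_0^1\Big|\sum_{l\in I\cap\mathbb Z}\psi(x+\Phi_l)\Big|^2dx
=\sum_{k\ge1}\frac1{2\pi^2k^2}\sum_{I\in\mathcal I_L}|\Sigma_k(I)|^2\le C(N+L\log N).
\]
Every interval $[0,n)$ with $n\le N$ is a disjoint union of blocks, at most one from each family $\mathcal I_L$. The triangle inequality in $L^2$ therefore gives
\[
\|S\|_{L^2(0,1)}\le C\sum_{L=2^j\le N}(N+L\log N)^{1/2}\le C\sqrt N\log N.\qedhere
\]
\end{proof}

\end{document}
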